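# The price of the last ε: bi-criteria approximation of directed fixed cost flows with infinite capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the directed Infinite Capacity Flow Problem (ICF), one buys a cheapest set of uncapacitated edges through which sources with bounded supplies can send $x$ units to sinks with bounded demands. Even, Kortsarz and Slany showed that if $(1-\epsilon)x$ units suffice, then ICF can be approximated about as well as the Directed Steiner Tree Problem, with an overhead of $2^{O(1/\epsilon)}$ in both the ratio and the running time. We ask how the ratio must depend on $\epsilon$. Under a standard complexity assumption, the dependence is polynomial in $1/\epsilon$ and the exponent is exactly one.

We present a randomized algorithm that delivers $(1-\epsilon)x$ units. For every fixed $\delta>0$, its ratio is $O(n^{\delta}/\epsilon)$ in expected polynomial time. In expected quasi-polynomial time, its ratio is $\mathrm{polylog}(n)/\epsilon$. The analysis rests on a new theorem about random unions of matchings.

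We also prove that, for all fixed $\eta,\delta\in(0,1)$, no quasi-polynomial algorithm achieves the ratio $2^{\log^{1-\delta}n}/\epsilon^{1-\eta}$ for all $\epsilon$, unless $NP\subseteq BPTIME(n^{\mathrm{polylog}\,n})$. This holds even for networks in which every path has at most two edges.

# 1 Introduction

## 1.1 Problems

In a fixed cost flow problem, an edge is paid for once if it carries any flow. The Minimum Edge Cost Flow Problem (MECF) asks for a cheapest flow of a given value in a capacitated network. Even, Kortsarz and Slany [EKS05] isolated the special case ICF, in which the edges are uncapacitated and only the supplies and demands are bounded. Any source may serve any sink. Directed ICF contains the Directed Steiner Tree and Covering Steiner Problems, and it models transshipment and shift design.

## 1.2 Motivation

The greedy algorithm of [EKS05] stops at half of the required flow, because an early match between a source and a sink can make the remaining instance much more expensive. A second algorithm in that paper revises such matches along alternating trees and reaches $(1-\epsilon)x$ units. Its overhead is $O(\epsilon^{-1}2^{4/\epsilon}\log(1/\epsilon))$. The guarantee is therefore no better than the trivial ratio $n$ once $\epsilon\le 1/\log n$.

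We ask what it really costs to leave only an $\epsilon$ fraction of the flow undelivered. To our knowledge, this question has not been studied.

## 1.3 Previous Results

For directed ICF, the bound of [EKS05] is $2^{O(1/\epsilon)}\cdot n^{\delta}$, for every fixed $\delta>0$. We know of no later improvement for general networks, and of no lower bound in terms of $\epsilon$. The same paper proves $2^{\log^{1-\delta}n}$-hardness for MECF and asks for a strong lower bound for ICF.

The closest later result is due to Chen, Li and Liang [CLL25]. They consider networks in which every edge goes directly from a source to a sink, and the total supply equals the total demand. They obtain ratio $O(1/\epsilon)$ while violating the demands by a factor of $1\pm\epsilon$. Their reduction from general networks adds a supply of $x$ at every transit vertex, so this route gives only $O(n/\epsilon)$ for our problem.

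The undirected case is much easier. When all demands must be met, it has a logarithmic approximation [HKKN16] and, by a recent result, a constant one [ZX26]. In contrast, under an exponential-time hypothesis for SAT, even Directed Steiner Tree has no deterministic polynomial-time polylogarithmic approximation [B26].

## 1.4 Results

An algorithm is a *$(1-\epsilon,\beta)$-approximation* if it delivers at least $(1-\epsilon)x$ units and pays at most $\beta$ times the price of a cheapest $x$-flow. Our algorithm uses as a black box an algorithm for the $k$-Directed Steiner Problem ($k$-DS), which is essentially ICF with a single source.

**Theorem 1.1** *Suppose we are given a $\rho$-approximation for $k$-DS on graphs with at most $3n^3$ vertices. Then directed ICF on $n$ vertices has a Las Vegas $(1-\epsilon,\;O(\rho\log^3 n/\epsilon))$-approximation, where $\epsilon\in(0,1)$ is part of the input. The expected running time is polynomial in the input size, counting each $k$-DS call as one step.*

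With the $k$-DS algorithms of [CCC+99], the ratio is $O(n^\delta/\epsilon)$ in expected polynomial time and $\mathrm{polylog}(n)/\epsilon$ in expected quasi-polynomial time. The next theorem shows that the exponent of $1/\epsilon$ is optimal in both bounds, under the stated assumptions.

**Theorem 1.2** *Fix $\eta\in(0,1)$, and consider algorithms for directed ICF that receive $\epsilon$ as part of the input.*

*(a) For every $\delta\in(0,1)$, there is no quasi-polynomial $(1-\epsilon,\;2^{\log^{1-\delta}n}/\epsilon^{1-\eta})$-approximation, unless $NP\subseteq DTIME(n^{\mathrm{polylog}\,n})$.*

*(b) Assume the Projection Games Conjecture, as stated in Section 6.1. Then for some $\delta>0$ there is no polynomial $(1-\epsilon,\;n^{\delta}/\epsilon^{1-\eta})$-approximation, unless $P=NP$.*

*Both parts hold even if every directed path has at most two edges and $x$ equals the total supply and the total demand. For randomized algorithms, the conclusions become $NP\subseteq BPTIME(n^{\mathrm{polylog}\,n})$ and $NP\subseteq BPP$.*

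In particular, exact ICF is $2^{\log^{1-\delta}n}$-hard even in quasi-polynomial time, which answers the question in [EKS05]. That consequence alone also follows from their MECF bound, by the classical simulation of a capacity with a source-sink pair [W59]. The contribution of Theorem 1.2 is the exponent.

**Techniques.** The algorithm solves a linear program over the junction trees of [EKS05] and rounds it independently. Chernoff bounds would require oversampling by about $1/\epsilon^2$. Theorem 4.1 shows that $O(\log x/\epsilon)$ suffices. Sampling single edges of a fractional matching was studied in [GKK09]. Here whole matchings, of arbitrary sizes, are sampled together.

Two ideas in the analysis are borrowed. Repairing sampled degrees by an electrical flow comes from Eulerian sparsification [JSS+25]. Bounding an energy by the entropy dissipated along the heat kernel comes from work on the localization of electrical flows [GNS26]; see also [SRS18].

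The reduction lets all labels of a Label Cover instance share one small pool of capacity. Its gadget is a cube cut in many almost disjoint directions. This is in the spirit of the Ruzsa–Szemerédi constructions of [FLN+02, K13].

**Organization.** Section 2 defines the problems, and Section 3 reduces ICF to unit supplies and demands. Section 4 proves the sampling theorem. Section 5 proves Theorem 1.1, and Section 6 proves Theorem 1.2.

# 2 Problem definitions

**The directed Infinite Capacity Flow Problem (ICF).**

**Instance:**

- A directed network $N=(V,E,p)$ with $n$ vertices and nonnegative integral edge prices.
- Disjoint sets $S,T\subseteq V$ of sources and sinks, called *terminals*, and a positive integer $c(v)$ for each terminal.
- A positive integer $x$.

**Goal:** Find a flow of value $x$ and minimum price.

A *flow* is a function $f:E\to\mathbb R_{\ge0}$ that is conserved at non-terminals. The net outflow of a source $v$, or the net inflow of a sink $v$, must lie in $[0,c(v)]$. The *value* $|f|$ is the total net inflow of the sinks. The *price* of $f$ is the total price of the edges with $f(e)>0$.

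Numbers are given in binary. We assume that the instance is feasible, and denote the optimal price by $p^*$. In the unit version, U-ICF, every terminal has $c(v)=1$.

**The $k$-Directed Steiner Problem ($k$-DS).**

**Instance:** A directed graph with edge prices, a root $r$, a set of terminals, and an integer $k$.

**Goal:** Find a cheapest edge set in which $r$ reaches at least $k$ terminals.

We write $\log$ for the binary logarithm and $(a)_+$ for $\max\{a,0\}$.

# 3 Preliminaries

**Theorem 3.1** *[CCC+99] For every fixed $\delta>0$, $k$-DS has a polynomial $O(k^\delta)$-approximation. It also has a quasi-polynomial approximation with polylogarithmic ratio.*

**Lemma 3.2** *[EKS05] Every ICF instance has an integral optimal flow whose support is a forest when directions are ignored.*

The proof pushes flow around an undirected cycle of the support until some edge becomes empty. It therefore turns any flow, in polynomial time, into a flow of the same value on a subforest of its support.

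**Claim 3.3** *To prove Theorem 1.1, it suffices to prove it for U-ICF instances with $p^*\ge1$, calling the $k$-DS algorithm only on the input graph and its reverse.*

**Proof:** Let $\theta$ be the smallest price such that the edges of price at most $\theta$ carry $x$ units. Then $\theta\le p^*$, and a forest of such edges carries $x$ units at price at most $n\theta$. This settles the case $p^*=0$ and the case $\epsilon\le1/n$.

Otherwise, truncate every $c(v)$ at $x$. Let $m=\lceil 2n/\epsilon\rceil\le2n^2$ and $\varphi=x/m$. Replace the supply or demand of each terminal $v$ by $\lfloor c(v)/\varphi\rfloor$ new unit terminals, joined to $v$ by edges of price zero. The new network has at most $3n^3$ vertices. We require the value $x'=m-n$.

Divide an optimal flow by $\varphi$. After cancelling less than one unit at each old terminal, it is feasible in the new network and has value at least $x'$. Hence the new optimum is at most $p^*$. If the new optimum is zero, a max-flow computation finds it.

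Conversely, a new flow of value $(1-\epsilon/2)x'$, multiplied by $\varphi$, gives an original flow of the same price. Its value is $(1-\epsilon/2)(1-n/m)x\ge(1-\epsilon)x$. ∎

# 4 Sampling matchings

In this section we prove the following theorem.

**Theorem 4.1** *Let $M_1,\dots,M_m$ be matchings in a bipartite graph with sides $S$ and $T$, and let $y_1,\dots,y_m>0$. Suppose that every vertex $v$ has load*
$$\ell(v)=\sum_{i:\,M_i\text{ covers }v}y_i\le1 .$$
*Let $x=\sum_i y_i|M_i|$, and suppose that $1\le|M_i|\le x$ for every $i$. For $R>0$, choose each $M_i$ independently with probability $\min\{1,Ry_i\}$. Let $\nu$ be the size of a maximum matching in the union of the chosen matchings. Then*
$$\mathbf E\,(x-\nu)_+\le \frac{600\,x\ln(10x)}{R}.$$

## 4.1 Motivation

The natural reweighting of the sample misses the load of a vertex by about $1/\sqrt R$. We move this error along alternating paths, using an electrical flow in the original fractional matching. Only currents that exceed a constant times the conductance of their edge are lost. The loss is then bounded by the *energy* of the error, which scales as $1/R$.

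The correction uses edges that were not sampled. For this reason, one round replaces only part of the fractional matching by a sample, and later rounds deal with the rest.

**Notation.** Consider a loopless directed multigraph with vertex set $U$ and vertex weights $\kappa(u)>0$. For a function $f$ on the edges, $\partial f(u)$ denotes the outflow of $u$ minus its inflow. A nonnegative $f$ is *$\kappa$-bounded* if $\sum_{e\ni u}f(e)\le\kappa(u)$ for every $u$.

In the next two lemmas, $f_1,\dots,f_m$ are $\kappa$-bounded, $y_i>0$, and $f=\sum_iy_if_i$. We denote by $L$ the Laplacian of the underlying undirected graph with conductances $f(e)$, and by $L^+$ its pseudo-inverse. Each $\partial f_i$ sums to zero on every component of the support of $f$, so it lies in the range of $L$.

## 4.2 An energy bound

**Lemma 4.2** $\quad\displaystyle\sum_i y_i\,(\partial f_i)^{\top}L^+(\partial f_i)\le\kappa(U)\ln|U|$.

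**Proof:** Let $D=\mathrm{diag}(\kappa)$ and $\Lambda=D^{-1/2}LD^{-1/2}$. Let $h_t^w$ be column $w$ of the heat kernel $D^{-1/2}e^{-t\Lambda}D^{-1/2}$. It solves $D\dot h=-Lh$ with $h_0^w=\mathbf 1_w/\kappa(w)$. Therefore $\sum_u\kappa(u)h_t^w(u)=1$. For $t>0$, it is positive on the component of $w$ and zero elsewhere.

Let $b=L\phi$ and $\psi=D^{1/2}\phi$. Then $\sum_w\kappa(w)\langle b,h_t^w\rangle^2=\psi^\top\Lambda^2e^{-2t\Lambda}\psi$. The integral of this expression over $t\ge0$ is $\frac12\psi^\top\Lambda\psi=\frac12\phi^\top L\phi$. Hence
$$b^\top L^+b=2\sum_w\kappa(w)\int_0^\infty\langle b,h_t^w\rangle^2\,dt. \tag{1}$$

Fix $w$ and $t>0$, and write $h=h_t^w$. The following sums range over the edges $e=(u,v)$ within the component of $w$. By the Cauchy–Schwarz inequality,
$$\langle\partial f_i,h\rangle^2\le\Big(\sum_ef_i(e)\frac{(h(u)-h(v))^2}{h(u)+h(v)}\Big)\Big(\sum_ef_i(e)\,(h(u)+h(v))\Big).$$
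Since $f_i$ is $\kappa$-bounded, the second factor is at most $\sum_u\kappa(u)h(u)=1$. The logarithmic mean is at most the arithmetic mean, so $\frac{(\alpha-\beta)^2}{\alpha+\beta}\le\frac12(\alpha-\beta)(\ln\alpha-\ln\beta)$ for $\alpha,\beta>0$. Multiplying by $y_i$ and summing, we get
$$\sum_iy_i\langle\partial f_i,h\rangle^2\le\frac12\sum_ef(e)(h(u)-h(v))(\ln h(u)-\ln h(v))=-\frac12\frac{d}{dt}\sum_u\kappa(u)h(u)\ln h(u).$$

The sum $\sum_u\kappa(u)h(u)\ln h(u)$ equals $-\ln\kappa(w)$ at $t=0$. By Jensen's inequality it is never below $-\ln\kappa(U)$. We integrate over $t$ and apply Eq. 1:
$$\sum_iy_i(\partial f_i)^\top L^+(\partial f_i)\le\sum_w\kappa(w)\ln\frac{\kappa(U)}{\kappa(w)}.$$
The right-hand side is $\kappa(U)$ times the entropy of a distribution on $U$, so it is at most $\kappa(U)\ln|U|$. ∎

## 4.3 One round

A *sample of rate $K$* consists of independent variables $Z_1,\dots,Z_m$. With probability $\pi_i=\min\{1,Ky_i\}$ we set $Z_i=y_i/\pi_i$, and otherwise $Z_i=0$. Thus $\mathbf E Z_i=y_i$ and $\mathrm{Var}\,Z_i\le y_i/K$. We use twice the inequality
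$$(|a|-\tfrac12)_+\le a^2/2, \tag{2}$$
which follows from $(|a|-1)^2\ge0$.

**Lemma 4.3** *Let $\hat f=\sum_iZ_if_i$ for a sample of rate $K>0$. There are multipliers $\theta(e)\in[\frac14,\frac34]$, depending on the sample, such that*
$$\mathbf E\,\big\|\partial\big(\tfrac12\hat f+\theta f-f\big)\big\|_1\le\frac{\kappa(U)\ln|U|}{2K}.$$

**Proof:** Let $\xi=\partial(\hat f-f)=\sum_i(Z_i-y_i)\partial f_i$. By independence and Lemma 4.2,
$$\mathbf E\,\xi^\top L^+\xi\le\kappa(U)\ln|U|/K .$$

Let $\phi=L^+\xi$, and let $\Delta(e)=\phi(u)-\phi(v)$ for $e=(u,v)$. Then $\partial(\Delta f)=\xi$ and $\sum_ef(e)\Delta(e)^2=\xi^\top L^+\xi$. Let $\bar\Delta(e)$ be the point of $[-\frac12,\frac12]$ nearest to $\Delta(e)$, and set $\theta=(1-\bar\Delta)/2$. We obtain
$$\partial\big(\tfrac12\hat f+\theta f-f\big)=\tfrac12\xi-\tfrac12\partial(\bar\Delta f)=\tfrac12\partial\big((\Delta-\bar\Delta)f\big).$$
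The $\ell_1$-norm of this vector is at most $\sum_ef(e)|\Delta(e)-\bar\Delta(e)|$. By Eq. 2, this is at most $\frac12\xi^\top L^+\xi$. ∎

## 4.4 Proof of Theorem 4.1

**Contraction.** Call a vertex *heavy* if $\ell(v)>1/4$, and *light* otherwise. The loads sum to $2x$, so at most $8x$ vertices are heavy. Direct all edges from $S$ to $T$. Merge the light vertices of each side into one vertex, keeping parallel edges, and let $U$ be the resulting vertex set.

Give weight $\kappa=1$ to the heavy vertices and $\kappa=x$ to the merged vertices. Then $|U|\le\kappa(U)\le10x$. The indicator $f_i$ of $M_i$ is $\kappa$-bounded, because $|M_i|\le x$. Let $f=\sum_iy_if_i$.

**Rounds.** Let $K=R/8$. For $j=0,1,2,\dots$, draw independent samples $Z^{(j)}$ of rate $K_j=(7/8)^jK$. Index $i$ has a nonzero variable in some round with probability at most $\min\{1,\sum_jK_jy_i\}=\min\{1,Ry_i\}$. These events are independent over $i$. Since $\nu$ is monotone in the set of chosen matchings, it suffices to prove the bound for these indices.

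Set $f_i^{(0)}=f_i$. In round $j$, apply Lemma 4.3 to the functions $f_i^{(j)}$ and the sample $Z^{(j)}$, conditionally on the earlier rounds. Let $\theta^{(j)}$ be the resulting multipliers, and set $f_i^{(j+1)}=\theta^{(j)}f_i^{(j)}$. By induction $f_i^{(j)}\le(3/4)^jf_i$, so round $j$ may use the weights $(3/4)^j\kappa$. Define
$$f^{(j)}=\sum_iy_if_i^{(j)},\qquad \hat f^{(j)}=\sum_iZ_i^{(j)}f_i^{(j)},\qquad g=\frac12\sum_{j\ge0}\hat f^{(j)}.$$
The function $g$ has finite expectation and is supported on the chosen matchings. Since $f^{(j)}\to0$, we have $g-f=\sum_j(\frac12\hat f^{(j)}+f^{(j+1)}-f^{(j)})$. Let $\mathrm{err}=\|\partial(g-f)\|_1$. By Lemma 4.3,
$$\mathbf E\,\mathrm{err}\le\sum_{j\ge0}\frac{(3/4)^j\cdot10x\ln(10x)}{2(7/8)^jK}=\frac{35x\ln(10x)}{K}. \tag{3}$$

**From $g$ to a matching.** We now view $g$ in the uncontracted graph. The *overload* of a vertex $v$ is $(\sum_{e\ni v}g(e)-1)_+$. All edges go from $S$ to $T$. Hence the total weight of $g$ is at least $x-\mathrm{err}$, and the total overload of the heavy vertices is at most $\mathrm{err}$.

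The weight of $g$ at a light vertex $v$ is at most
$$G_v=\frac12\sum_j(3/4)^j\sum_{i:\,M_i\text{ covers }v}Z_i^{(j)}.$$
We have $\mathbf E G_v=2\ell(v)\le\frac12$ and
$$\mathrm{Var}\,G_v\le\frac{\ell(v)}{4K}\sum_j(9/14)^j\le\frac{\ell(v)}{K}.$$
By Eq. 2, the overload of $v$ is at most $\frac12(G_v-\mathbf EG_v)^2$. The expected total overload of the light vertices is therefore at most $x/K$.

Decrease $g$ until no vertex is overloaded. This loses at most the total overload and leaves a fractional matching. The graph is bipartite, so the weight of this fractional matching is at most $\nu$. By Eq. 3,
$$\mathbf E(x-\nu)_+\le2\,\mathbf E\,\mathrm{err}+\frac xK\le\frac{71x\ln(10x)}{K}\le\frac{600x\ln(10x)}{R}.$$
∎

**Remark:** The dependence on $R$ cannot be improved. Let $k=2R$ be an integer, and take disjoint copies of $K_{k,k-1}$ and $K_{k-1,k}$. Treat each of their edges as a matching of weight $1/k$. Join the two sides of size $k$ by one perfect matching, also of weight $1/k$. Then $x=2k-1$. The joining matching is missed with probability $1/2$, and then $\nu\le x-1$. So the expected loss is at least $x/(8R)$.

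# 5 An approximation algorithm for ICF: directed networks

By Claim 3.3, we consider a U-ICF instance with $n$ vertices and $p^*\ge1$.

## 5.1 Junctions

A *junction* $J$ consists of:

- a root $r$;
- sets $A\subseteq S$ and $B\subseteq T$ with $1\le|A|=|B|\le x$;
- an edge set $F^-$ in which every vertex of $A$ reaches $r$;
- an edge set $F^+$ in which $r$ reaches every vertex of $B$.

We write $|J|=|A|$, $V(J)=A\cup B$, and $p(J)=p(F^-)+p(F^+)$.

**Lemma 5.1** *There are junctions with disjoint sets $V(J)$, total size $x$, and total price at most $p^*\log n$.*

**Proof:** By Lemma 3.2, some optimal flow consists of $x$ directed paths with distinct endpoints in a forest. Choose a centroid in each tree. The paths through the centroid, if there are any, form a junction. Every edge of the tree points either towards the centroid or away from it, so this junction costs no more than the tree.

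Remove these paths and the centroids, and recurse on the remaining subtrees. Each level of the recursion costs at most $p^*$. At most $\log n$ levels contain an edge. ∎

Let $H_x=\sum_{k\le x}1/k$ and $\rho'=\lceil\rho H_x\rceil$. Given $\lambda\ge0$ and $z:S\cup T\to\mathbb R_{\ge0}$, define
$$\mathrm{gain}(J)=\lambda|J|-z(V(J)).$$

**Lemma 5.2** *If some junction $J$ satisfies $\mathrm{gain}(J)>p(J)$, then polynomially many $k$-DS calls find a junction $J'$ with $\mathrm{gain}(J')>p(J')/\rho'$.*

**Proof:** List the sources $s_1,s_2,\dots$ and the sinks $t_1,t_2,\dots$ of $J$ in nondecreasing order of $z$. Let $g_k=\lambda-z(s_k)-z(t_k)$. Since $\sum_kg_k=\mathrm{gain}(J)>0$, some $k$ satisfies $kg_k\ge\mathrm{gain}(J)/H_x$.

Enumerate the root of $J$, this $k$, and the vertices $s_k$ and $t_k$. Solve $k$-DS for the sinks $t$ with $z(t)\le z(t_k)$. In the reversed graph, solve $k$-DS for the sources $s$ with $z(s)\le z(s_k)$. Keeping $k$ terminals from each solution gives a junction $J'$ with $p(J')\le\rho\,p(J)$. Moreover,
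$$\mathrm{gain}(J')\ge kg_k>p(J)/H_x\ge p(J')/\rho' .$$
∎

## 5.2 The linear program

**Lemma 5.3** *In polynomial time, with polynomially many $k$-DS calls, one can find weights $y_J\ge0$ of polynomial support such that*
$$\sum_{J:\,v\in V(J)}y_J\le1\quad(v\in S\cup T),\qquad\sum_J|J|\,y_J=x,\qquad\sum_Jp(J)\,y_J\le2\rho'p^*\log n .$$

**Proof:** We use approximate separation in the dual, as in [CV02]. For a parameter $P$, consider the system
$$\lambda,z\ge0,\qquad\lambda x-z(S\cup T)\ge P,\qquad\mathrm{gain}(J)\le p(J)/\rho'\ \text{ for all }J. \tag{4}$$

Suppose that $P>p^*\log n$ and that $(\lambda,z)$ satisfies the first two conditions. The junctions of Lemma 5.1 have total gain at least $P$, which exceeds their total price. So Lemma 5.2 finds a violated constraint. For such $P$, System 4 is thus infeasible and we have a separation oracle for it. The ellipsoid method [GLS88] returns an infeasible subsystem that involves polynomially many junctions.

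We try $P=1,2,4,\dots$, and abandon a run if the oracle finds no violated constraint. The first successful run has $P\le2p^*\log n$. Let $\mathcal J$ be the set of junctions in its subsystem.

Maximize $\lambda x-z(S\cup T)$ subject to nonnegativity and the constraints of $\mathcal J$. This program is feasible, and its optimum is below $P$. By duality, there are weights $y$ on $\mathcal J$ that obey the vertex constraints, with $\sum_J|J|y_J\ge x$ and $\sum_Jp(J)y_J\le\rho'P$. We compute such weights and scale them down so that $\sum_J|J|y_J=x$. ∎

## 5.3 The algorithm

1. Compute $y$ by Lemma 5.3. Let $R=2400\ln(10x)/\epsilon$.
2. Buy each junction $J$ independently with probability $\min\{1,Ry_J\}$.
3. Compute a maximum flow $f$ on the edges bought.
4. If $|f|\ge(1-\epsilon)x$ and the price of $f$ is at most $4R\sum_Jp(J)y_J$, return $f$. Otherwise, discard the edges and go to Step 2.

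## 5.4 Approximation ratio and time complexity

**Proof of Theorem 1.1:** By Step 4 and Lemma 5.3, the output has the required value, and its price is at most
$$8R\rho'p^*\log n=O(\rho\log^3n/\epsilon)\cdot p^*.$$

It remains to bound the number of trials. For each junction $J$, fix a perfect matching $M_J$ between its sources and its sinks. Once $J$ is bought, every pair of $M_J$ is joined by a directed path of bought edges. Capacities are infinite, so a matching of size $\nu$ in the union of the bought $M_J$ gives a flow of value $\nu$.

By Theorem 4.1, $\mathbf E(x-|f|)_+\le\epsilon x/4$. The expected price is at most $R\sum_Jp(J)y_J$. By Markov's inequality, each of the two tests in Step 4 fails with probability at most $1/4$. The expected number of trials is therefore at most two. ∎

# 6 A hardness result for ICF

## 6.1 Background

A *Label Cover* instance $\Gamma$ consists of a biregular bipartite graph $(V_1,V_2,\mathcal E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for every edge. An edge $e=(u,w)$ is *satisfied* by the labels $i$ at $u$ and $j$ at $w$ if $\pi_e(i)=j$. The *value* of $\Gamma$ is the largest fraction of edges satisfied by one labeling. We denote by $d$ the degree of the vertices of $V_2$.

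The following is the standard consequence of the PCP theorem and parallel repetition.

**Theorem 6.1** *[R98, F98] There is a constant $C$ with the following property. For every integer $\ell\ge1$, a SAT formula of size $n_0$ can be mapped in time $n_0^{O(\ell)}$ to a Label Cover instance with $d,|\Sigma|\le2^{C\ell}$. The instance has value $1$ if the formula is satisfiable, and value at most $2^{-\ell}$ otherwise.*

We use the Projection Games Conjecture [M15] in this form: for some constants $c,C>0$, such a mapping with $\ell=\lceil c\log n_0\rceil$ can be computed in polynomial time.

The main step is the following lemma. Its prices are rational, and scaling makes them integral.

**Lemma 6.2** *Fix $C$ and $\eta\in(0,1)$, and let $\ell$ be sufficiently large. Given a Label Cover instance $\Gamma$ with $d,|\Sigma|\le2^{C\ell}$, one can construct, in time polynomial in $|\Gamma|$ and $2^\ell$, an ICF instance and a number $q\in[2^{\ell/4},2^{\ell/4+1})$ such that:*

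1. *If $\Gamma$ has value $1$, then $p^*\le2$.*
2. *If $\Gamma$ has value at most $2^{-\ell}$, then every flow of value at least $(1-\frac1{4q})x$ has price greater than $q^{1-\eta}$.*

*Every directed path has at most two edges, and $x$ equals the total supply and the total demand.*

## 6.2 Motivation

A unit source with a free edge to a unit sink behaves like an edge of capacity one. If the sink is served from elsewhere, the source is released for other use. We call such a pair a *relay*. Each relay adds one unit to $x$. So if there are $q$ relays for each unit of flow that is hard to route, we must take $\epsilon$ of order $1/q$.

A direct simulation of the MECF reduction of [EKS05] spends one relay on each admissible pair of labels. This is wasteful. For bijections on $q$ labels, it uses $q$ relays per constraint, while random lists of about $\sqrt q$ labels already cover a constant fraction of the constraints.

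We let all labels share the same relays. Flow can then enter a relay under one label and leave under another. The gadget forces such mismatched flow into a small set of sinks. For a solution of price $K$, these sinks hold only about a $K/q$ fraction of the relevant demand.

## 6.3 The reduction

**Parameters.** Let $r=\lceil\log d+\ell/4\rceil$ and $q=2^r/d$. Then $\ell/4\le r\le(C+1)\ell$. It follows that $2^r\le q^{4(C+1)}$ and $|\Sigma|\le2^{4Cr}$.

Choose a constant $\gamma\in(0,\frac12)$ whose binary entropy satisfies $H(\gamma)\le\eta/(8(C+1))$. Thus $2^{H(\gamma)r}\le q^{\eta/2}$. Let $m=\lceil2^{(4C+1)/\gamma}\rceil$, which is also a constant.

Assign to each label $j$ a word $\omega_j\in[m]^r$, so that the words of distinct labels agree in at most $\gamma r$ positions. This can be done greedily. Each chosen word excludes at most $2^rm^{(1-\gamma)r}$ words, so at least $m^{\gamma r}/2^r\ge|\Sigma|$ words are found.

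**The gadget.** Let $\Omega$ be the set of binary $r\times m$ matrices. Let $\Omega_0\subseteq\Omega$ consist of the matrices in which every row has an even sum. Then $|\Omega|=2^r|\Omega_0|$, and $|\Omega|=2^{O(\ell)}$.

A label $j$ *marks* the entry $(k,\omega_j(k))$ in each row $k$. For $X\in\Omega$, let $X[j]\in\{0,1\}^r$ be the vector of entries marked by $j$. Let $P_j(X)$ be the unique matrix of $\Omega_0$ that agrees with $X$ outside these entries. We call two vectors of $\{0,1\}^r$ *close* if they differ in at most $\gamma r$ coordinates.

**Claim 6.3** *Let $j\in\Sigma$ and $\sigma\in\{0,1\}^r$.*

1. *For every $Z\in\Omega_0$, exactly one $X$ satisfies $P_j(X)=Z$ and $X[j]=\sigma$.*
2. *If $P_j(X)=Z$ and $j'\ne j$, then $Z[j']$ is close to $X[j']$.*
3. *The fraction of $Z\in\Omega_0$ for which $Z[j]$ is close to $\sigma$ is at most $q^{\eta/2}2^{-r}$.*

**Proof:** The matrix in Part 1 is obtained by writing $\sigma$ into the marked entries of $Z$. In Part 2, $X$ and $Z$ differ only in entries marked by $j$, and $j'$ marks at most $\gamma r$ of them. For Part 3, $Z[j]$ is uniform in $\{0,1\}^r$ when $Z$ is uniform in $\Omega_0$, because $m\ge2$. A Hamming ball of radius $\gamma r$ has at most $2^{H(\gamma)r}$ points. ∎

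**The network.** Give each $e\in\mathcal E$ a *tag* $\sigma_e\in\{0,1\}^r$, so that the $d$ edges at each $w\in V_2$ have distinct tags. Let $\Phi=|\mathcal E||\Omega_0|=d|V_2||\Omega_0|$. The terminals are:

- a source $s$ with supply $\Phi$;
- for each $(w,X)\in V_2\times\Omega$, a relay consisting of a unit source $v^+_{w,X}$, a unit sink $v^-_{w,X}$, and a free edge from the former to the latter;
- for each $(w,Z)\in V_2\times\Omega_0$, a sink $t_{w,Z}$ with demand $d$.

There are two kinds of transit vertices:

- For $u\in V_1$ and $i\in\Sigma$, there is a vertex $a_{u,i}$. The edge $(s,a_{u,i})$ has price $1/|V_1|$. A free edge leads from $a_{u,i}$ to $v^-_{w,X}$ whenever some $e=(u,w)\in\mathcal E$ satisfies $X[\pi_e(i)]=\sigma_e$.
- For $w\in V_2$, $Z\in\Omega_0$ and $j\in\Sigma$, there is a vertex $b_{w,Z,j}$. The edge $(b_{w,Z,j},t_{w,Z})$ has price $1/(|V_2||\Omega_0|)$. A free edge leads from $v^+_{w,X}$ to $b_{w,Z,j}$ whenever $P_j(X)=Z$.

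The number of relays is $|V_2||\Omega|=q\Phi$. We require $x=(q+1)\Phi$, which is the total supply and the total demand. The claims of Lemma 6.2 about the construction time and the path lengths are immediate.

## 6.4 Proof of Lemma 6.2

**Part 1.** Suppose that the labels $i_u$ and $j_w$ satisfy all edges. Buy the priced edge of every $a_{u,i_u}$ and of every $b_{w,Z,j_w}$. The total price is $2$.

Call a relay $(w,X)$ *active* if $X[j_w]=\sigma_e$ for some edge $e=(u,w)$. In this case $s$ sends one unit to $v^-_{w,X}$ through $a_{u,i_u}$, which is possible because $\pi_e(i_u)=j_w$. The source $v^+_{w,X}$ sends its unit to $t_{w,Z}$ through $b_{w,Z,j_w}$, where $Z=P_{j_w}(X)$. Every inactive relay uses its own free edge.

By Claim 6.3(1), each $t_{w,Z}$ receives exactly $d$ units. Hence there are $\Phi$ active relays, and the flow is feasible with value $x$.

**Part 2.** Let $f$ be a flow of price at most $K=q^{1-\eta}$. Let $L_u$ be the set of labels $i$ for which $a_{u,i}$ carries flow. Let $L_{w,Z}$ be the set of labels $j$ for which $b_{w,Z,j}$ carries flow. By the choice of prices, the average size of $L_u$ and the average size of $L_{w,Z}$ are both at most $K$.

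Call a relay $(w,X)$ *fed* if $X[\pi_e(i)]=\sigma_e$ for some $e=(u,w)$ and some $i\in L_u$. Decompose $f$ into paths. Consider the paths that end at the sink of a fed relay or start at the source of an unfed relay. They carry at most one unit per relay, that is, at most $q\Phi$ in total. Every other path goes from the source of a fed relay to some $t_{w,Z}$. We call the flow on these paths the *surplus*, and show that it is at most $\Phi/4$.

Call a pair $(w,Z)$ *bad* if at least one of the following holds:

(i) $Z[\pi_e(i)]$ is close to $\sigma_e$ for some $e=(u,w)$ and some $i\in L_u$;

(ii) $|L_{w,Z}|>16K$.

By biregularity, $\sum_{(u,w)\in\mathcal E}|L_u|\le d|V_2|K$. By Claim 6.3(3), the fraction of pairs that satisfy (i) is at most
$$dK\cdot q^{\eta/2}2^{-r}=q^{-\eta/2}\le1/16,$$
since $\ell$ is large. By Markov's inequality, the fraction that satisfy (ii) is also at most $1/16$. The sinks of the bad pairs therefore absorb at most $\Phi/8$ units.

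Now let $(w,Z)$ be a good pair, and suppose that a fed relay $(w,X)$ sends flow to $t_{w,Z}$. Then $P_j(X)=Z$ for some $j\in L_{w,Z}$. Also, $X[\pi_e(i)]=\sigma_e$ for some $e=(u,w)$ and $i\in L_u$. If $\pi_e(i)\ne j$, then Claim 6.3(2) implies (i), a contradiction. So $\pi_e(i)=j$, and by Claim 6.3(1) the pair $(e,j)$ determines $X$. Hence the surplus that enters $t_{w,Z}$ is at most
$$\sum_{e=(u,w)}|L_{w,Z}\cap\pi_e(L_u)|. \tag{5}$$

Fix $Z$, and sum Eq. 5 over all $w$ for which $(w,Z)$ is good. We split the edges in this sum into two classes.

- The edges with $|L_u|>256K^2$ form at most a $1/(256K)$ fraction of $\mathcal E$. Each contributes at most $16K$, so together they contribute at most $|\mathcal E|/16$.
- For the other edges, label each $u$ uniformly from $L_u$ and each $w$ uniformly from $L_{w,Z}$, independently. A vertex with an empty list gets an arbitrary label. Such an edge is satisfied with probability at least $|L_{w,Z}\cap\pi_e(L_u)|/(4096K^3)$. Since $\Gamma$ has value at most $2^{-\ell}$, these edges contribute at most $4096K^3\,2^{-\ell}|\mathcal E|$. This is at most $|\mathcal E|/16$ for large $\ell$, because $K^3\le8\cdot2^{3\ell/4}$.

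Summing over $Z$, the good pairs receive a surplus of at most $|\Omega_0||\mathcal E|/8=\Phi/8$. We conclude that
$$|f|\le\Big(q+\frac14\Big)\Phi<\Big(1-\frac1{4q}\Big)(q+1)\Phi=\Big(1-\frac1{4q}\Big)x .$$
∎

## 6.5 Proof of Theorem 1.2

Suppose that an algorithm has ratio $\beta(n)/\epsilon^{1-\eta}$. Map a SAT formula of size $n_0$ to Label Cover, and apply Lemma 6.2 with $\eta/2$ in place of $\eta$. Run the algorithm with $\epsilon=1/(4q)$.

If the formula is satisfiable, the algorithm pays at most $8\beta(n)q^{1-\eta}$. Otherwise it pays more than $q^{1-\eta/2}$. Since $q\ge2^{\ell/4}$, the algorithm decides SAT provided that
$$8\beta(n)\le2^{\eta\ell/8}. \tag{6}$$

For Part (a), use Theorem 6.1 with $\ell=\lceil\log^{1/\delta}n_0\rceil$. Then $\log n=O(\ell\log n_0)=O(\ell^{1+\delta})$. Hence $\log\beta(n)=O(\ell^{1-\delta^2})=o(\ell)$, and Eq. 6 holds for large $n_0$. The total running time is quasi-polynomial in $n_0$.

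For Part (b), the conjecture gives $\ell=\Theta(\log n_0)$. The reduction takes polynomial time, and $n=2^{O(\ell)}$. So Eq. 6 holds for $\beta(n)=n^\delta$ when $\delta$ is small enough and $n_0$ is large.

The reductions are deterministic. A randomized approximation algorithm therefore yields a bounded-error algorithm for SAT with the corresponding running time. ∎
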